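# Reward-Inaction Learning in Ergodic Markov Chains Can Require Doubly Exponential Time

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Wheeler and Narendra placed a linear reward-inaction automaton at each state of an ergodic Markov chain and argued that a small enough step size gives nearly optimal control. This paper determines how small the step must be when the mean responses equal the long-run average rewards used in their analysis. An $N$-state chain is constructed with at most two actions per state and with polynomial mean passage times under every policy. From uniform initial probabilities, every common constant step size leaves an expected loss above $1/4$ for $\exp(N^{\Omega(N)})$ steps. The loss is permanent unless the step size is below $\exp(-N^{\Omega(N)})$. This holds both for synchronous play of their limiting game and for updating along the trajectory of the chain. For the second protocol, a doubly exponential upper bound is proved for all ergodic chains.**

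## I. Introduction

An attraction of the control scheme of Wheeler and Narendra [1] is that no decision maker needs to know the size of the system. The guarantee is that for each $\epsilon$ there is a threshold $a^*$ such that all smaller step sizes are $\epsilon$-optimal. The size of the chain can enter the design only through $a^*$, for which no explicit estimate is given. Our main result (Theorem 1) is that this threshold can be doubly exponentially small in the number of states, although every policy reaches every state in polynomial expected time. No constant step size then avoids a doubly exponential learning time.

There are several reasons to expect a polynomial answer. A single two-action automaton in a fixed environment errs with probability at most proportional to its step size [2], [3]. Centralized methods learn chains with polynomial passage times in polynomial time [4]. Exponential weighting at a common rate in all states, known as the natural policy gradient method, also has polynomial guarantees [5], [6]. Finally, the mean motion of reward-inaction automata is a replicator equation [7], [8], which differs from the natural policy gradient flow only through visit frequencies. A natural gradient method weighted by these frequencies converges at rate $O(1/t)$, but its constant involves the smallest probability ever given to an optimal action [9].

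The closest lower bounds concern other algorithms or other games. Li, Wei, Chi, and Chen [10] show that softmax policy gradient can take time doubly exponential in the effective horizon. In that method the update of an action's log-weight is damped by the action's probability, and natural gradients, which remove the damping, are the suggested remedy. Building on [11], Anagnostides, Panageas, Patris, and Sandholm [12] show that exponential weighting can need $2^{\Omega(m\log m)}$ rounds to reach inverse polynomial accuracy in $m\times m$ identical payoff games. Those games are not derived from Markov chains.

Our example borrows the chain of successive delays from [10], the accumulation of evidence against an eventually optimal action from [11], [12], and the familiar combination lock (see, e.g., [13]). The new element is that the controllers set one another's learning speeds. A state is visited often while it learns the wrong action, and the traffic is diverted when it begins to correct itself. The example also gives an exponential lower bound, at constant accuracy, for the natural gradient flow weighted by visit frequencies (Corollary 1).

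Sections II and III give the model. Section IV presents the example, and Section V proves the upper bound.

## II. Controlled Markov Chains

The chain has $N$ states. Action $k$ in state $i$ has transition probabilities $P_{ij}(k)$ and mean reward $q_i(k)\in[0,1]$. A randomized stationary policy $p$ uses this action with probability $p_{ik}$. Pure policies are denoted by $\alpha$.

*Assumption 1:* Under every pure policy the chain is ergodic, and all mean passage and return times are at most $D$, where $D\ge2$.

The same bound holds for randomized policies, since a pure policy maximizes a mean passage time [14]. The stationary probabilities therefore satisfy $\pi_i(p)\ge1/D$, and $N\le D$. Let $J(p)$ be the average reward, $\alpha^*$ an optimal policy, and $\ell(p)=J(\alpha^*)-J(p)$ the *loss*.

With $v_i(p)$ denoting the relative values, define the advantages

$$A_{ik}(p)=q_i(k)+\sum_jP_{ij}(k)v_j(p)-v_i(p)-J(p).$$

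They satisfy $\sum_kp_{ik}A_{ik}(p)=0$. Averaging under a second policy $p'$ gives Howard's identity [15]:

$$J(p')-J(p)=\sum_i\pi_i(p')\sum_kp'_{ik}A_{ik}(p).\tag{1}$$

Let $(k,p_{-i})$ be the policy that uses $k$ in state $i$ and agrees with $p$ elsewhere. Then

$$z_{ik}(p)\triangleq J(k,p_{-i})-J(p)=\pi_i(k,p_{-i})A_{ik}(p).\tag{2}$$

*Comments:*

i) By (2), $|A_{ik}|\le D$. By (1), $J$ is then $D$-Lipschitz in the $\ell^1$ norm. So is each $\pi_j$, which is the average of an indicator reward.

ii) For any reward, $v_j-v_i$ is the expected sum of the centered rewards on a passage from $j$ to $i$. Hence $|v_j-v_i|$ is at most $D$ times the largest absolute centered reward.

## III. The Learning Scheme

Each state with more than one action has an automaton. After using action $k$ and receiving a response $\beta\in[0,1]$, automaton $i$ applies the linear reward-inaction rule

$$p_{il}\leftarrow p_{il}+a\beta\,(\mathbf 1\{l=k\}-p_{il})\quad\text{for all }l.\tag{3}$$

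The step size $a\in(0,1)$ is constant and common to all automata. The probabilities at instant $s$ are denoted by $p(s)$, and $p(0)$ is uniform.

In [1] the response is the ratio of accumulated reward to accumulated time over the return cycles begun with action $k$. The analysis there replaces this ratio by a limiting average reward. We take that replacement as the model, in two forms.

*Protocol S (synchronous):* At each instant all automata draw actions independently, forming a policy $\alpha$. Each receives a response with conditional mean $J(\alpha)$. This is the automata game $\Gamma$ to which the control problem is reduced in [1, Section IV-C].

*Protocol A (asynchronous):* At each instant only the automaton at the current state $i$ acts. It draws an action $k$, which moves the chain, and receives a response with conditional mean $J(k,p_{-i}(s))$. By the renewal-reward theorem, this is the limit of the ratio when the probabilities are held fixed.

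Apart from their range and means, the responses are arbitrary.

*Problem:* How small must $a$ be, and how many instants are needed, before $E[\ell(p(s))]\le\epsilon$?

## IV. A Chain on Which Every Step Size Is Slow

### A. The Construction

For a large integer $n$, put

$$K=2n+1,\qquad B=n^2,\qquad R=n^4,\qquad \eta=n^{-14}.$$

The chain $\mathcal C_n$ has a hub $o$, a main lane $c_0,\dots,c_K$, and a side lane $e_0,\dots,e_{K-1}$. For each $n<k\le2n$ it also has a *gate* $g_k$ and a detour $d_k$. Thus $N=6n+4$.

| State | Action | Next state | Reward |
|---|---|---|---|
| $c_k$, $k\ge1$ | stay | $c_{k-1}$ | 0 |
| $c_k$, $k\ge1$ | leave | $e_{k-1}$ | 1 |
| $g_k$ | enter | $c_k$ | 0 |
| $g_k$ | bypass | $d_k$ | 1/4 |
| $d_k$ | — | $c_{k-1}$ | 0 |
| $e_k$, $k\ge1$ | — | $e_{k-1}$ | 1 |
| $c_0$ | — | $o$ with probability $1/B$, otherwise $c_0$ | 1 |
| $e_0$ | — | $o$ with probability $1/B$, otherwise $e_0$ | 0 |

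The chain starts at the hub. From there it moves, with reward 0, to another state chosen in proportion to its weight. The weight is $R$ for $c_K$, 1 for each gate, and $\eta$ for every other state. The total weight $Z$ lies in $[R,R+2n]$.

The mean length $\Theta$ of an excursion from the hub does not depend on the policy, and $B\le\Theta\le B+2n+2$. An excursion visits any given state with probability at least $\eta/Z$, and $c_0$ has a self-loop. Hence, for large $n$, Assumption 1 holds with $D=2n^{20}\le N^{20}$.

Let $x_k$ be the probability of staying at $c_k$, and $y_k$ the probability of bypassing at $g_k$. The expected reward from $c_k$ to the end of the excursion is

$$V_0=B,\qquad V_k=k+x_k(V_{k-1}-k).\tag{4}$$

Thus $1\le V_k\le B$. Put

$$u_k=V_{k-1}-V_k=(1-x_k)(V_{k-1}-k),$$

and let $m_k/Z$ be the probability that an excursion visits $c_k$.

No automaton is visited twice in one excursion. Therefore $J$ is multilinear in the $x_k$ and $y_k$, and $J(p)$ is also the expected payoff in $\Gamma$. Its derivatives are

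$$\frac{\partial J}{\partial x_k}=\frac{m_k(V_{k-1}-k)}{Z\Theta},\qquad\frac{\partial J}{\partial y_k}=\frac{u_k+1/4}{Z\Theta}.\tag{5}$$

Since $m_k>0$ and $B>K$, induction on $k$ shows that every equilibrium of $\Gamma$ has all $x_k=1$, and then all $y_k=1$. The equilibrium is thus unique even among mixed strategies. Its payoff is at least $RB/(Z\Theta)$, which tends to 1.

### B. The Lower Bound

*Theorem 1:* For all sufficiently large $n$, the chain $\mathcal C_n$ has $J(\alpha^*)\ge0.99$, and the following holds under either protocol, from uniform initial probabilities, for every $a\in(0,1)$. With probability at least $0.3$,

$$J(p(s))\le0.01\quad\begin{cases}\text{for all }s,&\text{if }a\ge\exp(-n^n),\\ \text{for all }s\le n^n/a,&\text{otherwise.}\end{cases}$$

If $a\le n^{-12}$, the probability is at least $0.99$. In particular, $E[\ell(p(s))]>1/4$ for every $a$ and all $s\le\exp(n^n)$.

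*Outline of Proof:* The complete proof is in the Appendix. The states $c_1,\dots,c_n$ form a lock that hides the reward at $c_0$ for an initial period. Above the lock, staying at $c_k$ is inferior until $c_{k-1}$ has learned to stay. During this period the gate $g_k$ sends its traffic to $c_k$, and $\log x_k$ falls steadily.

Once $c_{k-1}$ has learned, both $x_k$ and $y_k$ begin to recover. The bonus of $1/4$ makes the gate recover first. It then diverts its traffic, and $c_k$ must finish recovering with a flow of order $\eta$. Each level therefore multiplies the delay by at least $n$.

Throughout this exponential delay, $x_K$ decays exponentially. If it falls well below $a$, the optimal action at $c_K$ is unlikely ever to be tried again.

*Corollary 1:* On $\mathcal C_n$ with $n$ large, the solution of

$$\dot p_{ik}=\pi_i(p)\,p_{ik}A_{ik}(p)\tag{6}$$

from uniform initial probabilities has loss at least $0.98$ for all $t\le n^n$.

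*Proof:* In $\mathcal C_n$, the probability $\pi_i$ does not depend on the action at $i$. By (2), the mean increment in Protocol S is therefore $a$ times the right side of (6). Fix $n$, put $t=as$, and let $a\to0$. By the inequalities of Doob and Gronwall, the process converges in probability to the solution of (6), uniformly on $[0,n^n]$. Now apply Theorem 1. ∎

*Comments:*

i) The game $\Gamma$ of this chain satisfies the hypothesis of [1, Theorem 1]. Any threshold $a^*$ in that theorem is at most $\exp(-n^n)$, even for $\epsilon=0.9$.

ii) Deleting $\pi_i(p)$ from (6) gives the natural policy gradient flow. By (1), the function $\sum_i\pi_i(\alpha^*)\log p_{i\alpha_i^*}$ then has derivative $\ell$, so the loss is at most $(\log2)/t$, as in [5], [6]. Factors lying between $N^{-20}$ and 1 thus change the convergence time from a constant to $N^{\Omega(N)}$.

## V. A Doubly Exponential Upper Bound

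This section treats Protocol A on an arbitrary chain satisfying Assumption 1. We first bound the convergence time of the mean equation and then pass to the automata.

### A. A Property of the Mean Equation

On the time scale $t=as/D^2$, the mean equation of (3) is

$$\dot p_{ik}=p_{ik}(w_{ik}A_{ik}-b_i),\qquad b_i=\sum_lp_{il}w_{il}A_{il},\tag{7}$$

where $w_{ik}=D^2\pi_i(p)\pi_i(k,p_{-i})\in[1,D^2]$. Write $\pi_i^*=\pi_i(\alpha^*)$. Along a solution, let $U_i$ be the advantage of the optimal action $\alpha_i^*$, and put

$$\psi_i=\sum_k\dot p_{ik}A_{ik}=\sum_kp_{ik}w_{ik}A_{ik}^2\ge0.$$

By (1), $\ell=\sum_i\pi_i^*U_i$. The next lemma says that the $U_i$ cannot fall unless $J$ rises. Superscripts $\pm$ denote positive and negative parts.

*Lemma 1:* Along (7), $\dot J=\sum_i\pi_i(p)\psi_i\ge0$ and $\sum_i\pi_i^*(\dot U_i)^-\le D\dot J$.

*Proof:* Fix $t$ and a set $S$ of states. Let $p'$ agree with $\alpha^*$ on $S$ and with $p(t)$ elsewhere. Differentiate (1) with $p'$ held fixed. Since $\sum_kp_{ik}\dot A_{ik}=-\psi_i$,

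$$\dot J=-\sum_{i\in S}\pi_i(p')\dot U_i+\sum_{i\notin S}\pi_i(p')\psi_i.$$

The choice $S=\emptyset$ gives the first claim. For the second, take $S=\{i:\dot U_i<0\}$ and use $\pi_i^*\le D\pi_i(p')$. ∎

*Theorem 2:* Let Assumption 1 hold, let $p_{ik}(0)\ge e^{-L}$ for all $i,k$ with $L\ge1$, and put $\theta=1/(6D\log D)$. Then the solution of (7) satisfies

$$\ell(p(T))\le2D^3(1+T/L)^{-\theta}\quad\text{for all }T\ge0.$$

*Proof:* On $[0,T]$ define

$$W_i(t)=\int_0^tw_{i\alpha_i^*},\qquad f(t)=(L+t)^\theta,\qquad\varphi_i(t)=(L+\min\{W_i(t),T\})^\theta.$$

The functions $\varphi_i$ and $f$ agree at $0$ and $T$. Also $f\le\varphi_i\le\kappa f$, where $\kappa=D^{2\theta}\le1+1/(2D)$.

Let $Y=\sum_i\pi_i^*(\dot U_i)^-$. Since $\dot\ell=-\dot J$, we have $\sum_i\pi_i^*(\dot U_i)^+=Y-\dot J$. Lemma 1 gives

$$-\sum_i\pi_i^*\varphi_i\dot U_i\ge f\,[Y-\kappa(Y-\dot J)]\ge\tfrac12f\dot J.$$

Integration by parts now yields

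$$\sum_i\pi_i^*\int_0^TU_i\dot\varphi_i\ \ge\ f(T)\ell(p(T))-L^\theta+\tfrac12\int_0^Tf\dot J.\tag{8}$$

To bound the left side, write $\dot\varphi_i=\lambda_iw_{i\alpha_i^*}$. The function $\lambda_i$ is nonincreasing, and $0\le\lambda_i\le(L+t)^{\theta-1}$. By (7),

$$U_i\dot\varphi_i=\lambda_i\frac{d}{dt}\log p_{i\alpha_i^*}+\lambda_ib_i.$$

By the second mean value theorem, the first term has integral at most $\lambda_i(0)L\le L^\theta$. Cauchy–Schwarz gives $b_i^2\le D^2\psi_i$, and hence $\sum_i\pi_i^*|b_i|\le(D^3\dot J)^{1/2}$. Therefore

$$\sum_i\pi_i^*\lambda_ib_i\le\tfrac12f\dot J+\tfrac12D^3(L+t)^{\theta-2}.$$

Since $\theta<1/2$, the last term has integral at most $D^3L^\theta$. Substitution in (8) gives $f(T)\ell(p(T))\le(2+D^3)L^\theta$. ∎

### B. Convergence of the Automata

*Theorem 3:* There is an absolute constant $C$ with the following property. Let a chain satisfy Assumption 1 and have $M$ state-action pairs, and let $0<\epsilon<1$. If

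$$\log\log(1/a)\ge CD\log D\,\big(M\log D+\log(1/\epsilon)\big),\tag{9}$$

then under Protocol A, from uniform initial probabilities, $E[\ell(p(s))]\le\epsilon$ for all $s\ge a^{-2}$.

*Proof:* We show that a sufficiently small loss persists, and then that such a loss is reached.

i) Let $\Delta_{ik}=-A_{ik}(\alpha^*)$. By (1) and (2), $0\le\Delta_{ik}\le D$ and

$$\ell(p)=\sum_{i,k}\pi_i(p)p_{ik}\Delta_{ik}.\tag{10}$$

The vector $v(p)-v(\alpha^*)$ is a relative value vector under $p$ for the reward $-\sum_kp_{ik}\Delta_{ik}$, which lies in $[-D\ell,0]$. By Comment ii) of Section II, its entries differ by at most $D^2\ell$. Hence

$$|A_{ik}(p)+\Delta_{ik}|\le2D^2\ell(p).\tag{11}$$

Among the numbers $\delta=(\epsilon/4)(9D^3)^{-j}$, $0\le j\le M$, choose one for which no $\Delta_{ik}$ lies in $(\delta,9D^3\delta]$. Call an action *bad* if $\Delta_{ik}>\delta$. Let $\mu$ be the sum of the probabilities of all bad actions. By (10),

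$$D\delta\mu\le\ell\le\delta+D\mu.$$

Suppose $\mu\le\delta/D$, so that $\ell\le2\delta$. By (2) and (11), bad actions have $z_{ik}\le-5D^2\delta$ and all other actions have $z_{ik}\ge-5D^2\delta$. An update in state $i$ therefore changes $\mu$ in the mean by

$$a\sum_{k\text{ bad}}\ \sum_{l\text{ not bad}}p_{ik}p_{il}(z_{ik}-z_{il})\le0.$$

Thus $\mu$ is a supermartingale until it exceeds $\delta/D$. The maximal inequality gives, for any instants $s\ge s_0$,

$$E[\ell(p(s))]\le2\delta+\delta^{-2}E[\ell(p(s_0))].\tag{12}$$

ii) By Theorem 2, the solution $\bar p$ of (7) has loss at most $\epsilon\delta^2/4$ from some time $T\ge1$ onward, where

$$\log T=O\big(D\log D\,(M\log D+\log(1/\epsilon))\big).$$

Divide the instants into blocks of length $\nu=\lceil a^{-1/2}\rceil$. Below, $Q$ denotes quantities bounded by fixed polynomials in $D$ and $M$. Within a block the probabilities stay within $2a\nu$ of their starting value $p$.

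Let $X_s$ be the state, and let $\hat v$ be the relative values under $p$ of the indicator reward of state $i$. The entries of $\hat v$ differ by at most $D$, and

$$\mathbf 1\{X_s=i\}-\pi_i(p)=\hat v(X_s)-E[\hat v(X_{s+1})\mid\text{past}]+O(Da\nu).$$

Summing over the block shows that the number of visits to $i$ is $\nu\pi_i(p)$, with mean absolute error $O(D\sqrt\nu+Da\nu^2)$. The mean update at each visit is $a$ times a $Q$-Lipschitz function of the probabilities. The martingale part of the updates has mean norm at most $Qa\sqrt\nu$.

Each block is therefore an Euler step of length $a\nu/D^2$ for (7), with mean error at most $Qa\nu\cdot a^{1/4}$. Let $s_0$ be the first end of a block after $D^2T/a$. Gronwall's inequality gives

$$E\|p(s_0)-\bar p(as_0/D^2)\|_1\le a^{1/4}e^{QT}.$$

For $C$ large enough, (9) makes this at most $\epsilon\delta^2/(4D)$ and ensures $s_0\le a^{-2}$. Then $E[\ell(p(s_0))]\le\epsilon\delta^2/2$, and (12) completes the proof. ∎

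## VI. Conclusion and Comments

Consider Protocol A on chains with at most two actions per state and passage times at most $D$. Fix $\epsilon\le1/4$, and let $S(D)$ be the number of instants after which the best constant step size guarantees expected loss at most $\epsilon$ on all of them. Since $M\le2D$, Theorems 1 and 3 give, for large $D$,

$$D^{1/20}\le\log\log S(D)\le O(D^2\log^2D).$$

The same bounds hold for the worst-case value of $1/a^*$. Both quantities are therefore doubly exponential in a power of $D$.

i) The exponents $1/20$ and $2$ have not been optimized, and the correct power remains open.

ii) Theorem 3 is proved only for Protocol A. In a general chain, the expected payoff of $\Gamma$ under mixed strategies need not equal $J(p)$.

iii) The lower bound holds even when each response equals its mean exactly, so it cannot be removed by estimating average rewards more accurately. No claim is made here about the further effect of averaging responses over the whole history, as in [1, eq. (8)].

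iv) Varying step sizes and rules with a penalty term are not covered. The example depends on action probabilities becoming extremely small, which a penalty term is designed to prevent.

## Appendix: Proof of Theorem 1

Throughout, $n$ is large and all estimates are uniform in $a$. We use the maximal inequality: a nonnegative supermartingale started at $\xi_0$ ever reaches $c$ with probability at most $\xi_0/c$.

Since $V_K\ge1$, every policy has $J\ge R/(Z\Theta)\ge1/(2n^2)$. In both protocols, an automaton that uses action $k$ receives mean response $J(k,p_{-i})$. For Protocol S this follows from multilinearity. Hence one update of a probability $\xi\in\{x_k,y_k\}$ has conditional moments

$$E\Delta\xi=a\xi(1-\xi)\frac{\partial J}{\partial\xi},\qquad\frac{a^2\xi(1-\xi)}{4n^4}\le E(\Delta\xi)^2\le a^2\xi(1-\xi).\tag{A.1}$$

By (4), $V_k\ge k+1/4$ implies $V_{k-1}\ge k+1/4$. Also,

$$V_K<K+\tfrac14\quad\Longrightarrow\quad J\le\frac{R(K+1)+(Z-R)(B+1)}{Z\Theta}=O(1/n).\tag{A.2}$$

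### A. The Lock and Large Step Sizes

Call the lock *closed* while $\sum_{k\le n}x_k<3n/4$. From (4) and the definition of $m_k$, for $k\le n$,

$$V_k-k\le B\prod_{j\le k}x_j,\qquad m_k\le n\eta+Z\prod_{k<j\le n}x_j.$$

When the lock is closed, the arithmetic-geometric mean inequality gives $V_n-n\le B(3/4)^n<1/4$, so (A.2) applies. Together with (5), it also gives

$$\frac{\partial J}{\partial x_k}\le\frac{n\eta}{Z}+\prod_{j\le n,\ j\ne k}x_j\le n^{-17}+3(3/4)^{n-1}\le2n^{-17},\qquad k\le n.\tag{A.3}$$

Suppose $a\ge16n^{-12}$, and let $\chi(x)=x+x(1-x)/n$. While the lock is closed, each update of $x_k$ with $k\le n$ satisfies

$$E\Delta\chi(x_k)\le ax_k(1-x_k)\left(4n^{-17}-\frac{a}{4n^5}\right)\le0.$$

The sum $\sum_{k\le n}\chi(x_k)$ starts at $n/2+1/4$ and dominates $\sum_{k\le n}x_k$. The lock therefore ever opens with probability at most $2/3+o(1)$. This proves the theorem for these step sizes.

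### B. Small Step Sizes: The Initial Decay

From now on, $a<16n^{-12}$. We discard several events of total probability $o(1)$ and prove the conclusion on what remains.

A *round* is one instant in Protocol S and one excursion in Protocol A. Each automaton is updated at most once per round. Put $\sigma=1$ for Protocol S and $\sigma=2$ for Protocol A, and assign each round the duration

$$h=\frac{a}{Z^\sigma\Theta},\qquad\text{so that}\qquad\frac{a}{2n^{10}}\le h\le a.$$

Times $t$ are multiples of $h$, and integrals denote the corresponding left Riemann sums. By (5) and (A.1), the conditional mean changes in one round are

$$E\Delta x_k=h\gamma_kx_ku_k,\qquad E\Delta y_k=hy_k(1-y_k)(u_k+\tfrac14).\tag{A.4}$$

In Protocol S, $\gamma_k=m_k$. In Protocol A, $\gamma_k=m_k\tilde m_k$, where $\tilde m_k$ is the conditional mean of $m_k$ on arrival at $c_k$. Indeed, earlier updates in the excursion leave $x_k$ and $V_{k-1}$ unchanged, and each changes $m_k$ by at most $Za$. A gate, if visited, is the first automaton of its excursion. In both protocols,

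$$|\gamma_k-m_k^\sigma|\le NZ^2a=o(1),\qquad\gamma_K\ge R.\tag{A.5}$$

Let $\tau_k$ be the first time at which $V_k\ge k+1/4$. Then $\tau_n\le\tau_{n+1}\le\dots\le\tau_K$.

i) *The lock holds until time $n$.* By that time each automaton has been updated at most $2n^{11}/a$ times. Stop the process when the lock opens. By (A.3), each $x_k$ with $k\le n$ has accumulated drift at most $4n^{-6}$. Its martingale part has variance at most $2n^{11}a\le32/n$. Doob's inequality gives $E\sup(x_k-1/2)=O(n^{-1/2})$. Summing over $k$ and applying Markov's inequality, we may assume

$$\tau_n>n.\tag{A.6}$$

ii) *Multiplicative bounds.* If $\xi\ge0$ and $E\Delta\xi=h\xi F$, then $\xi\exp(-\int F)$ is a supermartingale, because $1+hF\le e^{hF}$. Apply this to the $2n+1$ automata with index $k>n$. Outside an event of probability $O(1/n)$, for all $t$,

$$x_k(t)\le n^2\exp\int_0^t\gamma_ku_k,\qquad y_k(t)\le n^2\exp\int_0^t(1-y_k)(u_k+\tfrac14).\tag{A.7}$$

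iii) *Decay before $\tau_{k-1}$.* Fix $k>n$, omitting all references to $y_k$ if $k=K$. Suppose that $t<\tau_{k-1}$ and $x_k,y_k\le3/5$. Then

$$V_{k-1}-k<-\tfrac34,\qquad u_k\le-0.3,\qquad m_k\ge0.4,\qquad\gamma_k\ge0.15.$$

Hence $E\Delta\xi\le-h\xi(1-\xi)/20$ for $\xi=x_k,y_k$. Using $e^r\le1+r+r^2$ for $|r|\le1$, we get

$$E\Delta e^{n\xi}\le e^{n\xi}\xi(1-\xi)\,(-nh/20+n^2a^2)\le0.$$

The probability that either variable exceeds $3/5$ by time $\tau_{k-1}$ is thus at most $2e^{-n/10}$. Discard these events. Then (A.7) gives

$$x_k(t),\ y_k(t)\le\min\{3/5,\ n^2e^{-t/50}\}\qquad(t\le\tau_{k-1}),\tag{A.8}$$

$$x_K(t)\le n^2e^{-0.3Rt}\qquad(t\le\tau_{2n}).\tag{A.9}$$

### C. Each Gate Multiplies the Delay

Put $T_a=7\log(1/a)/R$, and let $T$ be the first multiple of $h$ that is at least $\min\{T_a,n^n\}$. We claim that, outside an event of probability $o(1)$,

$$\tau_{2n}>T.\tag{A.10}$$

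If $T\le n$, this follows from (A.6). Assume $T>n$. Then $T_a\ge T/2$, so

$$a\le\exp(-n^4T/14).\tag{A.11}$$

i) *An integral bound for the gate.* Fix $n<k\le2n$, and define

$$\Psi(y)=\int_{1/2}^y\frac{(1-r)^{\sigma-1}}{r}\,dr$$

as an ordinary integral. Then $\Psi(y)\le\min\{\log2,\ \log(2y)+1/2\}$, $|\Psi'|\le1/y$, and $|\Psi''|=1/y^2$. By (A.4),

$$\Psi'(y_k)E\Delta y_k=h(1-y_k)^\sigma(u_k+\tfrac14).$$

Stop at time $T$ or when $y_k$ first falls below $\zeta=e^{-2BT}$. Up to and including the stopping time, $y_k\ge\zeta/2$. The total Taylor remainder in $\Psi(y_k)$ and the variance of its martingale part are both $O(a^2\zeta^{-2}T/h)$, which is $O(e^{-n})$ by (A.11). Outside an event of probability $O(e^{-n})$, Doob's inequality therefore gives

$$\left|\Psi(y_k(t))-\int_0^t(1-y_k)^\sigma(u_k+\tfrac14)\right|\le1$$

up to and including the stopping time. The integrand is at least $-B$, so $\log(2y_k)\ge-BT-3/2$ and $y_k>\zeta$. The process is thus not stopped before $T$. Since $\Psi\le\log2$,

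$$\int_0^t(1-y_k)^\sigma u_k\le2-\frac14\int_0^t(1-y_k)^\sigma\qquad(t\le T).\tag{A.12}$$

We assume this for all $n$ gates.

ii) *The gate determines the speed at $c_k$.* By (A.5) and (A.11), $|\gamma_k-m_k^\sigma|\le\eta$. The flow into $c_k$ is

$$m_k=(1-y_k)+\eta+x_{k+1}m_{k+1}+(\eta+y_{k+1}),$$

where the last bracket is absent if $k=2n$.

For $t<\tau_{k-1}$ we have $u_k<0$ and $\gamma_k\ge(1-y_k)^\sigma-\eta$. For $\tau_{k-1}\le t<\tau_k$ we have $t>n$, so (A.8) at level $k+1$ gives $0\le m_k-(1-y_k)\le3\eta$. Hence $|\gamma_k-(1-y_k)^\sigma|\le8\eta$ on this interval. Since $|u_k|\le B$, both cases give

$$\gamma_ku_k\le(1-y_k)^\sigma u_k+8\eta B\qquad(t<\tau_k).\tag{A.13}$$

iii) *The recursion.* Suppose $\tau_{2n}\le T$, and let $n<k\le2n$. By (4), $x_k(\tau_k)\ge1/(4B)$. By (A.8), $(1-y_k)^\sigma\ge4/25$ before $\tau_{k-1}$. Combining (A.7), (A.12), and (A.13),

$$-\log(4Bn^2)\le2-\frac{\tau_{k-1}}{25}+8\eta B\tau_k.$$

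Because $\tau_{k-1}>n$, it follows that

$$\tau_k\ge\frac{\tau_{k-1}}{400\eta B}\ge n\tau_{k-1}.$$

Thus $\tau_{2n}\ge n^{n+1}>T$, a contradiction. This proves (A.10).

### D. Loss of the Optimal Action

By (A.10) and (A.2), $J=O(1/n)$ at all times up to $T$. Within one round $J$ changes by at most $Na=o(1)$, because it is multilinear with values in $[0,1]$. If $T_a>n^n$, this covers at least $n^n/h\ge n^n/a$ instants. In that case $a<\exp(-n^n)$, and the theorem follows.

Suppose instead that $T_a\le n^n$. By (A.9),

$$x_K(T)\le n^2a^{2.1}\le a/n^4.$$

After time $T$, consider the process that equals $2n^2x_K/a$ until the automaton at $c_K$ next chooses to stay, and equals 1 from then on. Leaving multiplies $x_K$ by $1-a\beta$, where $E\beta\ge1/(2n^2)$. The mean of this process after an update is therefore at most

$$x_K+\frac{2n^2x_K}{a}\left(1-\frac{a}{2n^2}\right)=\frac{2n^2x_K}{a}.$$

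The process is a supermartingale, so the automaton ever stays again with probability at most $2/n^2$. Otherwise $x_K$ never increases, and $V_K-K\le Bx_K<1/4$ forever. By (A.2), $J(p(s))\le0.01$ for all $s$. The discarded events have total probability $o(1)$, which completes the proof. ∎
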